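# Single-Cut Benders Decomposition of Risk-Averse Games Can Take Exponentially Many Iterations in the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the worst-case iteration count of the Benders method for variational inequalities of [16] depends on the number $W$ of scenarios. For any bound on the step sizes, we construct a stochastic Nash game with smoothed AVaR risk measures, whose risk-neutral counterpart is a convex quadratic program. With high probability over a sample of $W$ scenarios, the method, started at a prescribed point and using scalar regularization, needs $2^{\Omega(W)}$ iterations to reach a fixed accuracy. This holds for all step sizes below the bound and all choices of master solutions. If cuts are aggregated within preassigned groups of $n$ scenarios and the step size is constant, the number of iterations needed to reach a small fixed convergence gap on this game is $2^{\Theta(n)}$. The upper bound holds for every problem with blocks of bounded size and uniformly bounded multipliers and residuals. For such problems, one cut per scenario gives a count independent of $W$, without any monotonicity.

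**Keywords** Variational inequalities · Benders decomposition · cut aggregation · lower bounds · stochastic Nash games

**Mathematics Subject Classification (2020)** 90C33 · 90C15 · 90C60 · 65K15

## 1 Introduction

Every decomposition method for stochastic problems must decide how much scenario information to pass to its master program. The choice is easiest to see for the linear program (LP)

$$
\begin{cases}\min_{x,z}\ \langle c,z\rangle+\sum_\omega p_\omega\langle c_\omega,x_\omega\rangle\\ \ \text{s.t. } A_\omega x_\omega+B_\omega z\le d_\omega,\quad \omega\in\Omega,\end{cases}
$$

where scenario $\omega$ has probability $p_\omega>0$. Each Benders iteration produces one multiplier per scenario. These can be averaged into a single cut [21], kept apart [2], or averaged within groups [1, 20]. When the scenario problems have a fixed size and a bounded number of slopes, the iteration bounds of [1, 2] are polynomial in the number of scenarios for all three options. We show that variational inequalities (VIs) behave very differently.

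Consider the problem

$$
\mathrm{VI}\big(F\times G,\ \{(x,z): A_\omega x+B_\omega z\le d_\omega,\ \omega\in\Omega\}\big). \tag{1}
$$

Luna, Sagastizábal and Solodov [16] solve (1) by a single-cut Benders method. Their convergence theorem does not require $F$ to be monotone, which matters for their main application, risk-averse Nash games. We state the method in a form that also allows partial aggregation.

We write the multiplier of scenario $\omega$ as $\mu_\omega=p_\omega u_\omega$. The master program of [16] has an auxiliary variable $\theta$, of the same dimension as $z$, paired with a dual variable $\zeta$. We treat $\zeta$ as the multiplier $u_*$ of an extra block $*$ with weight $p_*=1$. The *residuals* of the blocks are

$$
g_\omega=A_\omega x+B_\omega(z+\theta)-d_\omega\quad(\omega\in\Omega),\qquad g_*=\theta .
$$

Fix a partition of the blocks into groups $I$. Given *columns* $y^0,\dots,y^k$, that is, multipliers proposed so far, the master program is the VI in $(x,z,\beta,\theta)$ with mapping $F\times G\times\{-\mathbf 1\}\times\{0\}$ and cuts

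$$
\sum_{\omega\in I}p_\omega\langle y^l_\omega,g_\omega\rangle\le-\beta_I\qquad\text{for all } I \text{ and all } l\le k .
$$

By its KKT conditions, solving it means finding $(x^k,z^k,\theta^k)$, with residuals $g^k$, and $u^k$ such that

$$
-\sum_{\omega\in\Omega}p_\omega A_\omega^\top u^k_\omega\in F(x^k),\qquad u^k_*=-\sum_{\omega\in\Omega}p_\omega B_\omega^\top u^k_\omega\in G(z^k), \tag{2}
$$

$$
u^k_I\ \text{ maximizes }\ \langle g^k,\cdot\rangle_I\ \text{ over }\ \operatorname{conv}\{y^0_I,\dots,y^k_I\},\ \text{ for every } I. \tag{3}
$$

Here $\langle g,y\rangle_I=\mathbb E_I\langle g_\omega,y_\omega\rangle$, and $\mathbb E_I$ is the average over $\omega\in I$ with weights proportional to $p_\omega$.

**Algorithm 1 (Benders decomposition with grouped cuts)**

1. Choose a dual feasible $y^0$ and set $k:=0$.
2. **Master program:** Find any solution of (2)–(3).
3. **Subproblem solution:** Solve the subproblem of [16, Section 3] at this point, obtaining the column $y^{k+1}$.
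4. Set $k:=k+1$ and go to Step 2.

With a single group, this is [16, Algorithm 2]. Progress is measured by the convergence gap [16, (52)], which in our notation is

$$
\Delta_k=-\sum_\omega p_\omega\langle g^k_\omega,\ y^{k+1}_\omega-u^k_\omega\rangle , \tag{4}
$$

the sum running over all blocks. Under boundedness assumptions, [16, Theorem 1] proves $\Delta_k\to0$ by compactness. We ask how far that theorem can be made quantitative as the number of scenarios grows.

Section 2 describes the games, the earlier work and our contributions. Section 3 constructs the example and computes its subproblem solutions. Section 4 determines all solutions of its master programs. The iteration bounds are proved in Section 5, and Section 6 discusses their scope.

We use the following notation. Positive and negative parts $t^\pm=\max\{\pm t,0\}$ are taken componentwise. We identify $\mathbb C$ with $\mathbb R^2$, with the real inner product and imaginary unit $\mathrm i$. Norms are Euclidean, and $\operatorname{proj}_X$ is the projection onto $X$.

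## 2 Risk-averse games as a framework for Benders decomposition

We consider the games of [15] and [16, Sections 3.2 and 3.3]. Player $i$ chooses $q^i_\omega$ in scenario $\omega$ and pays $f^i_\omega(q_\omega)$, subject to shared linear constraints in each scenario. A risk-neutral player minimizes $\sum_\omega p_\omega f^i_\omega(q_\omega)$. A risk-averse player minimizes the smoothed average value-at-risk (AVaR)

$$
v^i+\frac1{1-\tau}\sum_\omega p_\omega\,\sigma\big(f^i_\omega(q_\omega)-v^i\big) \tag{5}
$$

over $(q^i,v^i)$. Throughout, $\tau\in(0,1)$, and $\sigma$ is a $C^2$ function with $\sigma''>0$ and $\sigma'(\mathbb R)=(0,1)$, such as $\log(1+\exp t)$.

By an *equilibrium* we mean a variational equilibrium. This is a solution of (1), where $x=(q,v)$ and $F$ collects the players' gradients in their own variables. Our example needs no variable $z$, so its block $*$ is void and its scenarios are linked only through the risk measures.

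Suppose there is no $z$ and the subproblem replaces $F$ by $F(x^k)+J_k(x-x^k)$. Then the subproblem [16, (28)] reads

$$
0\le\mu\ \perp\ d-Ax^k+H_k(\mu-\mu^k)\ge0,\qquad H_k=P_k+A(Q_k+J_k^{-1})A^\top,
$$

where $P_k$ and $Q_k$ are the regularization matrices. For the constant approximation of $F^{-1}$, the term $J_k^{-1}$ is omitted [16, (36)]. We call the regularization *scalar* if $H_k$ is block diagonal with blocks $(p_\omega\gamma_k)^{-1}\mathrm{Id}$, for some *step size* $\gamma_k>0$. In that case

$$
y^{k+1}_\omega=(u^k_\omega+\gamma_kg^k_\omega)^+,\qquad -\Delta_k\ge\frac1{\gamma_k}\sum_\omega p_\omega\|y^{k+1}_\omega-u^k_\omega\|^2 . \tag{6}
$$

Section 3.3 checks that the basic approximations proposed in [16] take this form on our example.

Benders methods for VIs go back to [12] and [5]; see [6] for stochastic complementarity problems. The method of [16] is derived from the Dantzig–Wolfe scheme of [14]. We know of no lower bound for these methods in terms of the number of scenarios. The closest lower bounds concern Kelley's method, which can be exponential in the dimension of a nonsmooth problem [18, Section 3.3], and the double oracle method on stochastic and extensive-form zero-sum games [22]. Neither concerns the aggregation of cuts from blocks of fixed size. It is also known that risk aversion can produce multiple equilibria [7], while [11] gives conditions under which monotonicity survives mild risk aversion.

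Our contributions are as follows. First, we obtain an exponential lower bound at fixed accuracy, on ordinary samples of one game. Every scenario operator of the game is the gradient of a convex quadratic, so the difficulty comes from risk aversion alone. Second, the bound does not depend on unfavorable master solutions or on long steps. It holds for all master solutions and all step sizes below a given bound, even adaptively chosen ones. Finally, a matching upper bound shows that the logarithm of the iteration count is proportional to the number of scenarios per cut.

The construction uses three known ideas. Surrounding a long path by layers of forward, inward and backward motion is due to Hirsch, Papadimitriou and Vavasis [9]; compare the maps without approximate fixed points of [13]. Our quadratic form is of the Motzkin–Straus type [17], and its coefficients come from pairwise independent sampling as in [3]. The new difficulty is that the dual mapping must consist of identical blocks of fixed size, so it cannot store a long path. The path will be stored by the algorithm itself, in the convex hull of its columns.

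## 3 Benders subproblem

We first design the mapping from multipliers to residuals in one scenario, and then realize it by a game.

Set $\nu=10^{-8}$, $h=\pi/8$, $s=83$ and $R=3s/\tau$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, vanishes outside $(-\frac23,\frac23)$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Fix a smooth $\chi_0\ge0$, supported in $[\frac23,\frac34]$ and not identically zero. The function

$$
\Upsilon=\chi'-\chi_0
$$

vanishes outside $(-\frac23,\frac34)$, is nonnegative on $(-\infty,0]$, and is nonpositive on $[0,\infty)$.

We use two small absolute constants, $\eta$ and $\delta$. We choose $\eta$ first and then $\delta$. In Sections 3 and 4, constants in $O(\cdot)$ depend only on $\chi$ and $\chi_0$.

### 3.1 The dual mapping

A scenario is described by $\xi=(\psi,\varphi)$, uniformly distributed on $(\mathbb R/2\pi\mathbb Z)^2$. We write its multiplier as

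$$
u=\big(R(1+\mathrm i)+\kappa,\ \eta e,\ \eta r\big)\in\mathbb C\times\mathbb R\times\mathbb R^{80}=\mathbb R^s .
$$

The variable $\kappa$ acts as a clock, and $e$ marks the start of the run. The vector $r$ consists of sixteen *registers* $r_a\in\mathbb R^5$, $a\in\mathbb Z_{16}$.

For $Z\in\mathbb C$ with $|Z|\le1$, let

$$
E(Z)=\big(1,\ (\operatorname{Re}Z)^+,\ (\operatorname{Re}Z)^-,\ 1+\operatorname{Im}Z,\ (\operatorname{Re}(Z\exp\mathrm i\varphi))^-\big)\in\mathbb R^5_+ .
$$

For integers $j\ge0$, put $\psi_j=\psi+j\varphi$. Let $E_j\in\mathbb R^{80}_+$ have $E(\exp\mathrm i\psi_j)$ in register $j\bmod 16$, and zeros elsewhere. Define a symmetric matrix $L$ with nonnegative entries by

$$
\begin{aligned}
\Lambda(r,r')=\langle Lr,r'\rangle={}&\sum_{a-a'\notin\{0,\pm1\}}r_{a,1}r'_{a',1}+\frac{\pi^2}2\sum_a(r_{a,2}r'_{a,3}+r_{a,3}r'_{a,2})\\
&+\pi^2\sum_a(r_{a,5}r'_{a+1,2}+r_{a+1,2}r'_{a,5}).
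\end{aligned}
$$

Although registers are reused, this form distinguishes, on average, neighboring indices from all other pairs.

**Proposition 1** *If $|i-j|\le1$, then $\Lambda(E_i,E_j)=0$ for every $\xi$. If $|i-j|\ge2$, then $\Lambda(E_i,E_j)$ takes values in $[0,\pi^2]$ and has mean $1$.*

*Proof* By symmetry, it suffices to consider the following cases, with congruences modulo 16:

$$
\Lambda(E_i,E_j)=\begin{cases}1,&j-i\not\equiv0,\pm1,\\ \frac{\pi^2}2\big[(\cos\psi_i)^+(\cos\psi_j)^-+(\cos\psi_i)^-(\cos\psi_j)^+\big],&j\equiv i,\\ \pi^2(\cos\psi_{i+1})^-(\cos\psi_j)^+,&j\equiv i+1.\end{cases}
$$

The second line vanishes for $j=i$, and the third for $j=i+1$. Two angles with distinct indices are independent and uniform, and $(\cos\psi_j)^\pm$ has mean $1/\pi$. The assertions follow. □

We next define the field that writes and erases registers. Put

$$
Z(r_a)=r_{a,2}-r_{a,3}+\mathrm i(r_{a,4}-r_{a,1}),\qquad Z_a=\sum_{m=-1}^1\exp(-\mathrm im\varphi)\,Z(r_{a+m}).
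$$

The linear map $Z(\cdot)$ is a left inverse of $E(\cdot)$. For $\kappa=|\kappa|\exp(\mathrm iht)$, let $\Psi=(\Psi_a)_{a\in\mathbb Z_{16}}$ be given by

$$
\Psi_a(\kappa,r)=\min\{|\kappa|,1\}\Big(\sum_{j\in\mathbb Z,\ j\equiv a}\Upsilon(t-j)\Big)\,E\Big(\frac{Z_a}{\max\{|Z_a|,1/2\}}\Big).
$$

Since $16h=2\pi$, this is well defined, bounded and Lipschitz continuous. Set

$$
V^0(u,\xi)=\begin{pmatrix}\big(1-10^3\Lambda(r,r)\big)\,h\,\mathrm i\kappa-(|\kappa|-1)^+\kappa\\[2pt] -\eta+10^7\eta^{-1}\big(\Lambda(r,r)-\tfrac1{50}\big)^+\\[2pt] \eta\,\Psi(\kappa,r)-10^4\eta^{-1}Lr\end{pmatrix}. \tag{7}
$$

A truncation keeps all iterates bounded. Let $Y$ be the set of $u$ for which $|\operatorname{Re}\kappa|$, $|\operatorname{Im}\kappa|$, $e$ and all entries of $r$ are at most $3$. Let $X=Y\cap\mathbb R^s_+$, a compact box. We require $\delta\|V^0\|\le\eta/2$ on $X$ for all $\xi$; this condition does not involve $R$. Define

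$$
V(u,\xi)=\delta^{-1}\big[\operatorname{proj}_Y\big(\hat u+\delta V^0(\hat u,\xi)\big)-\hat u\big],\qquad \hat u=\operatorname{proj}_Xu. \tag{8}
$$

The mapping $V$ is bounded and globally Lipschitz continuous.

### 3.2 The reference sequence

Given any numbers $\delta_l\in(0,\delta]$, start from $\kappa^0=1$, $e^0=1$, $t_0=0$ and $w_j^0=\chi(j)$ for $j\ge0$. Define

$$
\begin{aligned}
\kappa^{l+1}&=\kappa^l+\delta_l\big(h\,\mathrm i\kappa^l-(|\kappa^l|-1)^+\kappa^l\big),& e^{l+1}&=(e^l-\delta_l)^+,\\
t_{l+1}&=t_l+h^{-1}\arg(\kappa^{l+1}/\kappa^l),& w^{l+1}_j&=\big(w^l_j+\delta_l\Upsilon(t_l-j)\big)^+ .
\end{aligned}
$$

These quantities do not depend on $\xi$. The *reference columns* are

$$
\bar y^l(\xi)=\big(R(1+\mathrm i)+\kappa^l,\ \eta e^l,\ \eta r^l\big),\qquad r^l=\sum_{j\ge0}w^l_jE_j .
$$

We call $t_l$ the *time* of column $l$, and we call $j$ an *index* of that column if $w^l_j>0$.

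**Proposition 2** *For $\delta$ small enough, the following holds for all $l$.*

1. *$1\le|\kappa^l|\le1+\delta$ and $0<t_{l+1}-t_l\le2\delta_l\le\frac18$.*
2. *Every index $j$ of column $l$ satisfies $|t_l-j|<\frac34$, and $|\sum_jw^l_j-1|\le\nu$.*

*Proof* 1. Suppose $|\kappa^l|=1+b$ with $0\le b\le\delta$. Then

$$
|\kappa^{l+1}|=(1+b)\big((1-\delta_lb)^2+\delta_l^2h^2\big)^{1/2}.
$$

This is at least $(1+b)(1-\delta_lb)\ge1$, and at most $1+b(1-\delta_l)+\delta_l^2\le1+\delta$. Moreover,

$$
t_{l+1}-t_l=h^{-1}\arctan\frac{\delta_lh}{1-\delta_lb}=\delta_l(1+O(\delta^2)).
$$

2. Fix $j$. As long as $t_l\le j-\frac23$, we have $w^l_j=0$. For $t_l\le j+\frac23$, Taylor's formula gives

$$
\chi(t_{l+1}-j)=\chi(t_l-j)+\delta_l\Upsilon(t_l-j)+O(\delta\delta_l).
$$

Since $\chi\ge0$ and the positive part is nonexpansive, $|w^l_j-\chi(t_l-j)|$ grows by at most $O(\delta\delta_l)$ in such a step. The steps with $|t_l-j|\le1$ have $\sum\delta_l=O(1)$. Hence this error is $O(\delta)$, up to and including the first $l$ with $t_l>j+\frac23$.

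From then on, $\chi(t_l-j)=0$ and $w^l_j$ is nonincreasing. By the time $t_l\ge j+\frac34$, the decrements $\delta_l\chi_0(t_l-j)$ have added up to $\int\chi_0+O(\delta)$. This exceeds the remaining weight $O(\delta)$, so $w^l_j=0$.

Thus $w^l_j=\chi(t_l-j)+O(\delta)$ for all $l$, and both terms vanish unless $|t_l-j|<\frac34$. Summing over the at most two such $j$ completes the proof. □

Two consequences will be used repeatedly:

$$
\text{any two indices occurring in columns } l \text{ and } l+1 \text{ differ by at most } 1; \tag{9}
$$

$$
\text{each integer } j\in[0,t_k] \text{ is the only index of some column } l\le k \text{ with } |t_l-j|\le\tfrac18. \tag{10}
$$

**Proposition 3** *For every $\xi$, the following holds.*

1. *If $u\in X$ and $0<t\le\delta$, then $(u+tV(u,\xi))^+\in X$.*
2. *$V(\cdot,\xi)=V^0(\cdot,\xi)$ on the convex hull of the reference columns.*
3. *$\bar y^{l+1}=(\bar y^l+\delta_lV(\bar y^l,\xi))^+$.*

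*Proof* By (8) and convexity, $u+tV(u,\xi)\in Y$. Positive parts of points of $Y$ belong to $X$, which gives item 1.

The reference columns lie in $X$, and their coordinates $(\kappa,e,r)$ are at most $\frac52$ in modulus. Their convex hull therefore has distance at least $\eta/2$ from the complement of $Y$. So neither projection in (8) has any effect there, which gives item 2.

For item 3, (9) and Proposition 1 imply $\Lambda(r^l,r^l)=0$. This settles the components $\kappa$ and $e$. If $\Upsilon(t_l-j)\ne0$, then $j\ge0$ and all indices of column $l$ lie in $\{j-1,j,j+1\}$. For $a\equiv j$, we thus have $Z_a=(\sum_iw^l_i)\exp(\mathrm i\psi_j)$. Consequently,

$$
\Psi(\kappa^l,r^l)=\sum_j\Upsilon(t_l-j)E_j .
$$

The vectors $E_j\ge0$ with $|t_l-j|<\frac34$ occupy different registers, so $(r^l+\delta_l\Psi(\kappa^l,r^l))^+=r^{l+1}$.

Finally, $Lr^l\ge0$, and $\langle Lr^l,r^{l+1}\rangle=0$ by (9). Hence $Lr^l$ is supported on coordinates where $r^{l+1}$ vanishes. Subtracting a positive multiple of $Lr^l$ therefore leaves the positive part unchanged. □

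### 3.3 A Nash game with smoothed AVaR

Fix $\Gamma\ge1$, which will bound the step sizes. Let $u_R=(R(1+\mathrm i),0,0)$. Choose an $s\times s$ matrix $D$, equal to $\sqrt s/(\sqrt2R)$ times an orthogonal matrix, such that $D^\top u_R=\mathbf 1$. Since $\|u-u_R\|\le3\sqrt s$ on $X$,

$$
|(D^\top u)_i-1|<\tau\qquad\text{for all } u\in X,\ i=1,\dots,s. \tag{11}
$$

The game has $2s+1$ players. Player $0$ is risk neutral and chooses $q^0\in\mathbb R^s$ in each scenario. Players $1,\dots,2s$ use (5) and choose scalars, collected in $q'=(q^1,\dots,q^s)$ and $q''=(q^{s+1},\dots,q^{2s})$.

With probability $\frac12$, a base scenario $\omega=0$ occurs. It has costs $\frac12\|q^i\|^2$ and no constraints, hence no multipliers. Otherwise $\xi$ is drawn uniformly, the shared constraints are

$$
-(q^0+Dq'+Dq'')\le0, \tag{12}
$$

and the costs are, for $i=1,\dots,s$,

$$
\begin{gathered}
f^0=\tfrac12\|q^0\|^2,\qquad f^i=q^i,\qquad f^{s+i}=q^{s+i}+\Phi_i(q^0,q',\xi),\\
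\Phi(q^0,q',\xi)=2q'+D^{-1}\Big(q^0+\frac\delta\Gamma V(q^0,\xi)\Big).
\end{gathered} \tag{13}
$$

The *sampled game* consists of the base scenario, with $p_0=\frac12$, and independent draws $\xi_1,\dots,\xi_W$, with $p_\omega=1/(2W)$.

Every player's problem is convex. The Lipschitz continuous term $\Phi_i$ is a pure externality: it does not depend on the decision of the player who pays it. The scenario operator $(\nabla_{q^i}f^i)_i$ is therefore the gradient of $\frac12\|q^0\|^2+\sum_{i\ge1}q^i$. If all players were risk neutral, (1) would be the optimality condition of a convex quadratic program.

**Proposition 4** *For every $u\in X^W$, the equation $F(x)+\sum_\omega p_\omega A_\omega^\top u_\omega=0$ of the sampled game has a unique solution $x(u)$. It depends continuously on $u$, and it satisfies*

$$
q^0_\omega=u_\omega,\qquad g_\omega=\frac\delta\Gamma V(u_\omega,\xi_\omega),\qquad\omega=1,\dots,W. \tag{14}
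$$

*Moreover, the sampled game has an equilibrium.*

*Proof* The function $\rho=\sigma'/(1-\tau)$ is a homeomorphism of $\mathbb R$ onto $(0,1/(1-\tau))$. This interval contains $(1-\tau,1+\tau)$. Since $\rho>0$, the equations of the base scenario say that all its decisions are zero.

The remaining equations in $q$ are $q^0_\omega=u_\omega$ and

$$
\rho(q^i_\omega-v^i)=(D^\top u_\omega)_i=\rho\big(q^{s+i}_\omega+\Phi_i(q^0_\omega,q'_\omega,\xi_\omega)-v^{s+i}\big). \tag{15}
$$

Given (15), the equations in $v^i$ and $v^{s+i}$ become

$$
\rho(-v^i)=2-\frac1W\sum_{\omega=1}^W(D^\top u_\omega)_i=\rho(-v^{s+i}).
$$

By (11), these equations determine $v$, then $q'$, and then $q''$, uniquely and continuously. They give $v^i=v^{s+i}$, so $q''_\omega=q'_\omega-\Phi$ by (15). The residual of (12) is then $-u_\omega-D(2q'_\omega-\Phi)$, and (13) yields (14).

By Proposition 3 and Brouwer's theorem, each map $u\mapsto(u+\delta V(u,\xi_\omega))^+$ has a fixed point $u_\omega\in X$. Then $0\le u_\omega\perp g_\omega\le0$ for all $\omega$, so $x(u)$ is an equilibrium. □

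Since $DD^\top$ is a multiple of the identity, the regularization is scalar whenever $P_k$ and $Q_k$ are multiples of the identity, $H_k$ is positive definite, and $F^{-1}$ is approximated by a constant.

The same is true of the scheme [16, (37) and (45)] designed for these games, when its matrix $U_k$ is a multiple of the identity. That scheme freezes the risk weights, and we may either freeze the scenario operator or keep it exact. In the sampled scenarios, $J_k$ then equals $U_k$ on $(q',q'')$, and $U_k$ or $U_k+p_\omega\mathrm{Id}$ on $q^0$. The other variables decouple and do not enter the constraints.

## 4 Benders master program

Let $I$ be a group of sampled scenarios, and put $\Lambda_{ij}=\mathbb E_I\,\Lambda(E_i,E_j)$. We call $I$ *$N$-regular* if

$$
|\Lambda_{ij}-1|\le\nu\qquad\text{for all } 0\le i,j\le N\text{ with }|i-j|\ge2 .
$$

This property does not involve the step sizes. The next result shows that, on such a group, the master program gains nothing from its older cuts.

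**Proposition 5** *For $\eta$ and then $\delta$ small enough, the following holds for all choices of $\delta_l\in(0,\delta]$. Let $I$ be $N$-regular and $k\le N$. Suppose that $u$ maximizes*

$$
y\mapsto\mathbb E_I\langle V(u_\omega,\xi_\omega),y_\omega\rangle
$$

*over $\operatorname{conv}\{\bar y^0_I,\dots,\bar y^k_I\}$. Then $u=\bar y^k_I$.*

*Proof* Write $u=\sum_l\lambda_l\bar y^l_I$ with convex weights $\lambda_l$, and call column $l$ *used* if $\lambda_l>0$. The clock of $u$ is $\kappa=\sum_l\lambda_l\kappa^l$, and its registers are

$$
r_\omega=\sum_j\alpha_jE_j(\xi_\omega),\qquad\alpha_j=\sum_l\lambda_lw^l_j,\qquad\Big|\sum_j\alpha_j-1\Big|\le\nu .
$$

By Proposition 2, all indices of columns $0,\dots,k$ are at most $k$, so regularity applies to them. Define

$$
b_j=\sum_i\Lambda_{ij}\alpha_i,\qquad\Pi_l=\sum_jw^l_jb_j,\qquad\Pi=\sum_l\lambda_l\Pi_l=\sum_j\alpha_jb_j=\mathbb E_I\Lambda(r_\omega,r_\omega).
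$$

The numbers $\Pi_l$ and $\Pi$ lie in $[0,2]$.

By (7) and Proposition 3, the objective value of column $l$ equals, up to a term independent of $l$,

$$
S_l=K_1T_l-10^4\,\Pi_l+K_2e^l+\Xi_l , \tag{16}
$$

where

$$
\begin{gathered}
K_1=1-10^3\Pi,\qquad K_2=10^7\,\mathbb E_I\big(\Lambda(r_\omega,r_\omega)-\tfrac1{50}\big)^+,\qquad T_l=h\langle\mathrm i\kappa,\kappa^l\rangle,\\
\Xi_l=-(|\kappa|-1)^+\langle\kappa,\kappa^l\rangle-\eta^2e^l+\eta^2\,\mathbb E_I\langle\Psi(\kappa,r_\omega),r^l_\omega\rangle .
\end{gathered}
$$

By assumption, **every used column maximizes $S_l$ over $l\le k$.**

We record three estimates. First, $\Xi_l=O(\delta+\eta^2)$ and $\Xi_{l+1}-\Xi_l=O((\delta+\eta^2)\delta_l)$. We may therefore assume

$$
|\Xi_l|\le\nu,\qquad|\Xi_{l+1}-\Xi_l|\le\nu\delta_l .
$$

Second, $|T_l|\le\frac12$, and

$$
T_l=T(t_l)+O(\delta),\qquad T(t)=h\sum_m\lambda_m\sin\big(h(t-t_m)\big). \tag{17}
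$$

Third, Proposition 1 gives $\Lambda(r_\omega,r_\omega)\le\pi^2\Pi/(1-\nu)\le10\,\Pi$ for every $\omega\in I$. Hence

$$
K_2=0\qquad\text{whenever }\Pi\le\tfrac1{500}. \tag{18}
$$

We distinguish four cases and show that the first three are impossible.

*Case 1: $\Pi>\frac1{25}$.* Jensen's inequality gives $K_2\ge2\cdot10^5$. For a used column $l$, the inequality $S_l\ge S_0$ implies

$$
K_2(1-e^l)\le|K_1|+10^4\Pi_0+2\nu\le22001 .
$$

Thus $\sum_{m<l}\delta_m\le\frac18$, and so $t_l\le\frac14$. The only index of any used column is then $0$. This gives $\Pi=0$, a contradiction.

*Case 2: $|K_1|<\frac12$.* Here $\frac1{2000}<\Pi<\frac3{2000}$, so $K_2=0$. We shall find a column $l'$ with $\Pi_{l'}\le\frac23\Pi$.

Some index $i$ has $b_i\le\Pi/(1-\nu)$. The mass of $\alpha$ outside $\{i-1,i,i+1\}$ is then at most $\Pi/(1-\nu)^2<0.01$. Also $2(1-\nu)\alpha_{i-1}\alpha_{i+1}\le\Pi$, so one of these two weights is below $0.04$ (we set $\alpha_{-1}=0$). Hence some set $J$ of two consecutive integers carries mass at least $0.9$.

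The matrix $(\Lambda_{ij})$ is symmetric, nonnegative and zero on $J\times J$. Therefore

$$
\sum_{j\in J}\alpha_jb_j=\sum_{j\in J}\sum_{i\notin J}\Lambda_{ij}\alpha_i\alpha_j\le\frac\Pi2 ,
$$

and some $j$ has $\alpha_j>0$ and $b_j\le\Pi/1.8$.

If $j\le t_k$, let $l'$ be the column given by (10) for $j$. If $j>t_k$, then $\alpha$ has no index above $j$, and $0\le j-1\le t_k$. In this situation $b_{j-1}\le b_j(1+\nu)/(1-\nu)$, and we let $l'$ be the column given by (10) for $j-1$. In both situations $\Pi_{l'}\le\frac23\Pi$. By (16),

$$
S_{l'}-\sum_m\lambda_mS_m\ge\frac{10^4\,\Pi}3-\frac12-2\nu>0,
$$

a contradiction.

*Case 3: $0<\Pi\le\frac1{25}$ and $|K_1|\ge\frac12$.* Let $j_-$ and $j_+$ be the smallest and largest $j$ with $\alpha_j>0$. Since $\Pi>0$, we have $j_+\ge j_-+2$. We choose a used column $l$ and a competitor $l'$ as follows.

- If $K_1\ge\frac12$, let $l$ be the first used column, and let $l'$ be given by (10) for $j_-+1$. Put $m_0=\sum_{j\ge j_-+3}\alpha_j$.
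- If $K_1\le-\frac12$, let $l$ be the last used column, and let $l'$ be given by (10) for $j_+-1$. Put $m_0=\sum_{j\le j_+-3}\alpha_j$.

Both uses of (10) are valid because $t_k>j_+-\frac34$.

In the first situation, Proposition 2 shows that $|t_l-j_-|<\frac34$ and that the indices of column $l$ lie in $\{j_-,j_-+1\}$. In the second, $|t_l-j_+|<\frac34$ and its indices lie in $\{j_+-1,j_+\}$. In both, $t_{l'}-t_l$ has the sign of $K_1$, and

$$
\tfrac18\le|t_{l'}-t_l|\le2,\qquad\Pi_{l'}-\Pi_l\le\big((1+\nu)^2-(1-\nu)^2\big)m_0\le5\nu . \tag{19}
$$

Furthermore,

$$
K_2e^l\le K_2e^m\qquad\text{for } m=l'\text{ and for every used } m. \tag{20}
$$

In the first situation this holds because $K_2=0$ by (18). In the second it holds because $e^m$ is nonincreasing in $m$.

Since $S_l=\sum_m\lambda_mS_m$, relations (16) and (20) give

$$
\Pi_l\le\Pi+10^{-4}(|K_1|+2\nu)\le0.05 .
$$

If $|t_m-t_l|\ge\frac52$, each index of column $m$ differs by at least $2$ from each index of column $l$. The total weight $\lambda_m$ of such columns is therefore at most $\Pi_l/(1-\nu)^3\le0.1$.

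All used times lie on the same side of $t_l$ as $t_{l'}$. So for $t$ between $t_l$ and $t_{l'}$, the columns with $|t-t_m|\le\frac52$ have total weight at least $0.9$. As $\cos(5h/2)\ge\frac12$,

$$
T'(t)\ge h^2\big(0.9\cdot\tfrac12-0.1\big)\ge\tfrac1{20}.
$$

By (17) and (19), for small $\delta$ we obtain $K_1(T_{l'}-T_l)\ge\frac1{400}$. Together with (19) and (20), this yields

$$
S_{l'}-S_l\ge\tfrac1{400}-5\cdot10^4\nu-2\nu>0,
$$

a contradiction.

*Case 4: $\Pi=0$.* Now $K_1=1$, $K_2=0$, and $\alpha$ is supported in some set $\{j,j+1\}$. All used times lie in $(j-\frac34,j+\frac74)$. Let $l$ be the first used column, and suppose $l<k$.

We claim that $\Pi_{l+1}=0$. If $l$ is the only used column, this follows from (9). Otherwise, let $m>l$ be used.

- For $i\le j-1$, we have $w^l_i=0$ and $\Upsilon(t_l-i)\le0$, so $w^{l+1}_i=0$.
- For $i\ge j+2$, we have $t_m<i$, so the weight of $i$ is nondecreasing up to step $m$. Hence $w^{l+1}_i\le w^m_i=0$.

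The indices of column $l+1$ thus lie in $\{j,j+1\}$, which proves the claim.

All used times are within $\frac52$ of $t_l$, so $\langle\kappa,\kappa^l\rangle\ge\frac12$. Consequently,

$$
S_{l+1}-S_l\ge h\langle\mathrm i\kappa,\kappa^{l+1}-\kappa^l\rangle-\nu\delta_l\ge\delta_l\big(h^2/2-O(\delta)-\nu\big)>0 .
$$

This contradiction shows that $l=k$, that is, $u=\bar y^k_I$. □

## 5 Iteration bounds for the Benders decomposition algorithm

We begin with the upper bound. It applies to the general problem (1), and replaces the compactness argument of [16] by a standard packing estimate in each group.

**Theorem 1** *Consider any run of Algorithm 1 in which $\|y^k_\omega\|\le C$ and $\|g^k_\omega\|\le C$ for all $k$ and all blocks. Suppose each group contains at most $\bar s$ scalar multipliers. Then, for every $\varepsilon>0$, the number of iterations with $-\Delta_k\ge\varepsilon$ is at most*

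$$
(1+8C^2/\varepsilon)^{\bar s+1}.
$$

*Proof* Put $p_I=\sum_{\omega\in I}p_\omega$, so that $\sum_Ip_I\le2$. Let $\Delta_{k,I}=\langle g^k,y^{k+1}-u^k\rangle_I$, which is at most $2C^2$. Call $k$ *productive* for $I$ if $\Delta_{k,I}\ge\varepsilon/4$.

For such $k$, (3) gives $\langle g^k,y^{k+1}-y^l\rangle_I\ge\varepsilon/4$ for all $l\le k$. Hence $\|y^{k+1}-y^l\|_I\ge\varepsilon/(4C)$. All columns lie in a ball of radius $C$ in dimension at most $\bar s$. Comparing volumes, at most $(1+8C^2/\varepsilon)^{\bar s}$ iterations are productive for $I$.

By (4), $-\Delta_k=\sum_Ip_I\Delta_{k,I}$. If this is at least $\varepsilon$, the groups for which $k$ is productive have total weight at least $\varepsilon/(4C^2)$. Summing over these $k$ bounds their number by $(8C^2/\varepsilon)(1+8C^2/\varepsilon)^{\bar s}$. □

With one block per group, this bound does not involve the number of scenarios. With a single group, it is exponential in that number. Our main result shows that the exponential dependence is necessary.

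**Theorem 2** *There are absolute constants $c,c_0>0$ with the following property. Fix $\tau$, $\sigma$ and $\Gamma\ge1$, and consider the sampled game of Section 3.3. Partition its $W$ sampled scenarios, independently of the sample, into groups of at least $n$ scenarios each. Run Algorithm 1 from $y^0_\omega=\bar y^0(\xi_\omega)$, with scalar regularization and step sizes $\gamma_k\in(0,\Gamma]$.*

1. *The game has an equilibrium, all master programs are solvable, and $\{x^k\}$ is bounded. The norms $\|y^k_\omega\|$ and $\|g^k_\omega\|$ are bounded by a constant depending only on $\tau$. In particular, $\Delta_k\to0$.*

2. *With probability at least $1-2\exp(-cn)$, the following holds for all step sizes and all choices of master solutions. For every $k\le\exp(cn)$ and every equilibrium $(\bar q,\bar v)$,*

$$
-\Delta_k\ge\frac{c_0\gamma_k}{\Gamma^2},\qquad\sum_\omega p_\omega\|q^k_\omega-\bar q_\omega\|^2\ge\frac{c_0}{\Gamma^2}. \tag{21}
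$$

*For [16, Algorithm 2], this applies with $n=W$.*

3. *If the sample is replaced by the uniform distribution itself and a single group is used, then the multipliers and residuals remain uniformly bounded, and the first inequality in (21) holds for every $k$.*

*Proof* 1. Suppose that $y^0,\dots,y^k\in X^W$. By Proposition 4, the master program reduces to the separate conditions (3), with $g_\omega=(\delta/\Gamma)V(u_\omega,\xi_\omega)$. Each is a VI with a continuous mapping on a polytope, so it is solvable [4, Corollary 2.2.5].

Put $\delta_k=\gamma_k\delta/\Gamma\le\delta$. By (6),

$$
y^{k+1}_\omega=\big(u^k_\omega+\delta_kV(u^k_\omega,\xi_\omega)\big)^+, \tag{22}
$$

which belongs to $X$ by Proposition 3. By induction, all multipliers lie in $X$. The bounds and the existence of an equilibrium follow from Proposition 4. Since $\Delta_k\le0$, Theorem 1 gives $\Delta_k\to0$.

2. Let $c=\nu^2/(2\pi^4)$ and $N=\lfloor\exp(cn)\rfloor$. By Hoeffding's inequality [10], an average of at least $n$ independent variables in $[0,\pi^2]$ deviates from its mean by more than $\nu$ with probability at most $2\exp(-4cn)$. Regularity involves at most $N^2/2$ unordered pairs. By Proposition 1, a group therefore fails to be $N$-regular with probability at most $\exp(-2cn)$.

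By Markov's inequality, with probability at least $1-2\exp(-2cn)$, at least half of the sampled scenarios belong to $N$-regular groups. These scenarios have total probability at least $\frac14$. Fix such a sample and any run of the algorithm. Form the reference sequence with the numbers $\delta_k$ of that run.

Let $I$ be $N$-regular. If $y^l_I=\bar y^l_I$ for all $l\le k$, where $k\le N$, then Proposition 5 gives $u^k_I=\bar y^k_I$. By (22) and Proposition 3, $y^{k+1}_I=\bar y^{k+1}_I$. So these identities hold for all $k\le N$.

For $\omega\in I$, the clock component of $g^k_\omega$ is thus

$$
\frac\delta\Gamma\big(h\,\mathrm i-(|\kappa^k|-1)\big)\kappa^k .
$$

Its modulus lies between $h\delta/\Gamma$ and $1$. The positive part in (22) does not affect the clock, so $\|y^{k+1}_\omega-u^k_\omega\|\ge\gamma_kh\delta/\Gamma$. Now (6) gives

$$
-\Delta_k\ge\tfrac14\gamma_k(h\delta/\Gamma)^2 .
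$$

For the distance, consider the componentwise minimum

$$
M(q)=\min\{q^0,\ q^0+Dq'+Dq''\}.
$$

As $\|D\|\le1$, this map is Lipschitz continuous with constant $2$. At any equilibrium, the condition of player $0$ identifies $\bar q^0_\omega$ with the normalized multiplier of (12). Complementarity then gives $M(\bar q_\omega)=0$.

On the other hand, $M(q^k_\omega)=\min\{u^k_\omega,-g^k_\omega\}$. Both clock coordinates of $u^k_\omega$ exceed $1$, so the clock component of $M(q^k_\omega)$ is that of $-g^k_\omega$. Hence $\|q^k_\omega-\bar q_\omega\|\ge h\delta/(2\Gamma)$ for $\omega\in I$. Both inequalities in (21) follow with $c_0=(h\delta)^2/16$.

3. Multipliers are now measurable functions of $\xi$ with values in $X$. The derivation of (14) is unchanged, with the sample average replaced by an integral. Each master program is still a continuous VI on the convex hull of finitely many columns, so the induction in item 1 applies. By Proposition 1, $\Lambda_{ij}=1$ whenever $|i-j|\ge2$. Proposition 5 and the argument of item 2 therefore apply for every $N$. □

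Combining the two theorems gives the cost of aggregation.

**Corollary 1** *In the setting of Theorem 2, let $\gamma_k\equiv\gamma$, let every group have exactly $n$ scenarios, and fix $0<\varepsilon\le c_0\gamma/\Gamma^2$. Let $k_\varepsilon$ be the first iteration with $|\Delta_k|<\varepsilon$. With probability at least $1-2\exp(-cn)$,*

$$
\exp(cn)<k_\varepsilon\le\exp(c_1n),
$$

*where $c_1$ depends only on $\tau$ and $\varepsilon$.*

*Proof* Apply Theorem 2, and Theorem 1 with $\bar s=83n$. □

Thus, on this game and with equal preassigned groups, a count polynomial in $W$ is obtained precisely when $n=O(\log W)$. This means adding $\Omega(W/\log W)$ cuts per iteration.

For comparison, suppose there is no $z$, and the residual is the gradient of a concave dual function $\mathcal D$ in the $p$-weighted inner product. Suppose also that this gradient is Lipschitz continuous with constant at most $1/\gamma$. Then (6) and the descent lemma give

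$$
\mathcal D(u^{k+1})\ge\mathcal D(y^{k+1})\ge\mathcal D(u^k)+|\Delta_k|/2 .
$$

So at most $2(\sup\mathcal D-\mathcal D(u^0))/\varepsilon$ iterations have $|\Delta_k|\ge\varepsilon$, even with a single cut. Theorem 2 shows that this familiar scenario-independent estimate does not extend to risk-averse games, however short the steps are.

## 6 Concluding remarks

The convergence theorem of [16] covers risk-averse games, but its worst-case iteration count on them is exponential in the number of scenarios. For a continuous distribution, the gap need not tend to zero at all. Both failures occur with bounded multipliers, solvable master programs and scenario operators that are gradients of convex quadratics. Under the boundedness assumptions of Theorem 1, keeping one cut per scenario removes the dependence on the number of scenarios, at the price of a larger master program.

The lower bound is asymptotic. We have not optimized its constants, which are very small, and we draw no conclusion about typical instances. Any risk level $\tau>0$ is allowed, but the externality in (13) grows as $\tau$ decreases. The bound concerns Algorithm 1 with scalar regularization, a prescribed starting point and groups chosen independently of the sample. Whether non-scalar approximations or adaptive clustering of scenarios can avoid it remains open.
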